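\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\sym}{\operatorname{Sym}^d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lv}{\underline v}
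\newcommand{\uv}{\overline v}
\renewcommand{\d}{\mathrm d}
\renewcommand{\rho}{\varrho}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}

\title[Optimal transport and hidden volatility]{Dynamic optimal transport risk measures under hidden stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the continuous-time limit of dynamically consistent risk measures with optimal transport penalties in a model whose volatility has to be inferred from prices. Returns are conditionally Gaussian. Their covariance is an unobserved diffusion in a compact set of positive definite matrices, independent of the return noise. In a period of length $h$, the conditional law of the next return may be transported over distances of order $h$. For Markovian models with additive noise, this is known to yield uncertainty about the drift only. We show that, for convex transport costs growing faster than $r^{4/3}$, the risk of every bounded continuous path functional converges to the value of a control problem in which the volatility is steered as well. The Hamiltonian is explicit and depends on the order of the Wasserstein distance. For one asset with nondegenerate volatility, the growth condition is also necessary. In that setting, costs of order $o(r^{4/3})$, as well as martingale transport penalties with the usual parabolic scaling, make the largest possible volatility available at no charge. The proofs rest on an expansion of the exact nonlinear filter which is valid under all perturbations of bounded cost.
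\end{abstract}

\maketitle

\section{Introduction}

A risk figure computed from one probabilistic model inherits the errors of that model. Convex risk measures therefore maximize the expected loss over alternative models, each of which is charged a penalty, cf.\ \cite{FS}. To obtain evaluations that are consistent in time, one perturbs the conditional law of the next increment, given the observed past, and computes risk by backward recursion.

Fuhrmann, Kupper, and Nendel \cite{FKN} describe the limit of this recursion, as the period length $h$ tends to zero, for Markovian reference models with additive noise and penalties of optimal transport type. They find two regimes. Costs $hc(|z-y|/h)$ with superlinear $c$ lead to drift uncertainty. For instance, Wasserstein balls of radius $\delta h$ add the term $\delta|\nabla f|$ to the generator, whatever their order $p>1$. Volatility uncertainty arises from martingale couplings and costs $hc(|z-y|^2/2h)$.

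We ask what becomes of this picture if volatility is stochastic and only prices are observed. Our reference model is
\begin{equation}\label{eq.model}
X_k=X_{k-1}+\sqrt h\,V_{kh}^{1/2}\xi_k,
\end{equation}
where the $\xi_k$ are independent standard normal vectors in $\R^d$. The covariance process $V$ is a diffusion with Lipschitz coefficients $b$ and $\sigma$, is independent of $(\xi_k)$, and stays in a compact set of positive definite matrices. We apply the recursion and the standard transport penalties of \cite{FKN} to the conditional law of the next return given the past prices. This law involves the filter, i.e., the conditional distribution of $V$. A perturbed return therefore alters the reference laws of all later periods.

\subsection{Main results}
Our first main result, Theorem \ref{thm.main}, assumes that $c$ is convex and
\begin{equation}\label{eq.growth}
\lim_{r\to\infty}\frac{c(r)}{r^{4/3}}=\infty.
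\end{equation}
It shows that the risk of every bounded continuous path functional converges to the value of a stochastic control problem, in which the control acts on the drift of the price \emph{and} on the drift of the covariance. The result holds in every dimension. For $d=1$ and Wasserstein balls of order $p>4/3$ and radius $\delta h$, the Hamilton--Jacobi--Bellman operator is
\begin{equation}\label{eq.intro}
\mathcal Af=\mathcal Lf+\delta\,\Big\|\partial_xf+\sqrt{2/v}\,\sigma(v)\,\partial_vf\;\xi\Big\|_{L^q},\qquad \frac1p+\frac1q=1,
\end{equation}
where $\mathcal L$ is the generator of the stochastic volatility model and $\xi$ is standard normal. For $\sigma=0$, the correction is that of \cite{FKN}. Otherwise, ordinary transport produces uncertainty about future volatility, and the limit retains the order $p$.

Our second main result concerns one asset with nondegenerate volatility. Theorem \ref{thm.sharp} shows that \eqref{eq.growth} is necessary for Theorem \ref{thm.main}, among convex costs that grow at least like some power $p>1$. Hence the critical Wasserstein order is $4/3$. By Theorem \ref{thm.collapse}, if $c(r)=o(r^{4/3})$, the risk is asymptotically at least the expectation under the largest possible volatility, however strong the penalty. The same happens for martingale transport penalties with the scaling of \cite{FKN}.

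The mechanism is as follows. The filter has width $h^{1/4}$, and its mean $m$ responds to a return $\sqrt h z$ by a multiple of $\sqrt h(z^2-m)$. Displacing the return by $h\beta$ moves $m$ by a further multiple of $2hz\beta+h^{3/2}\beta^2$. The first term accumulates to a drift if $\beta$ is correlated with $z$. The second one reaches order one in a single period if $\beta$ has order $h^{-3/4}$, which costs about $hc(h^{-3/4})$. The difficulty is to justify this for the exact filter. Since the perturbations are adapted and only their total cost is bounded, they can push the filter far from equilibrium many times.

We do not treat leverage or unbounded volatility, and we do not identify the limit when \eqref{eq.growth} fails.

\subsection{Related literature}
The reduction of Wasserstein uncertainty to drift uncertainty goes back to \cite{BEK} and \cite{FKN23}. It was extended to controlled reference models in \cite{NNPS} and to general penalties in \cite{FKN}, which builds on the semigroup theory of \cite{BDKN,BKN}. In \cite{GYK}, the drift may depend nonlinearly on an ambiguous disturbance, and rare large displacements are shown to obstruct a first-order limit. These works have a fully observed finite-dimensional state. Here, the state includes a probability measure whose shape changes on the fast time scale $\sqrt h$.

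The $L^q$-norm of a gradient, as in \eqref{eq.intro}, is familiar from the static sensitivity analysis in \cite{BDOW}. For causal transport, \cite{JO} associates a hyperbolic scaling with drift uncertainty and a parabolic scaling with volatility uncertainty. There, the reference process evolves along its own unperturbed path, so that the feedback studied here is absent. Dynamically consistent nonlinear expectations for hidden Markov models on a fixed time grid are constructed in \cite{Cohen}.

Nelson \cite{Nelson90} observed that squared returns generate a second Brownian motion in the limit. The scale $h^{1/4}$ and the gain in \eqref{eq.gain} below come from the theory of asymptotically optimal ARCH filters of Nelson and Foster \cite{NF,Nelson96}, which concerns explicit recursions fed with unperturbed data. We need the corresponding behaviour of the Bayesian filter under adversarial data. Lemma \ref{lem.kalman} is an approximate version of the explicit solution of linear filtering problems with non-Gaussian prior, cf.\ \cite{BK}. The passage to the control problem follows the weak convergence method of \cite{KD}.

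Section \ref{sec.setup} introduces the model and the risk evaluations. Section \ref{sec.filter} derives the expansion of the perturbed filter, and Section \ref{sec.control} identifies the limiting risk measure. Section \ref{sec.critical} treats slowly growing costs and martingale penalties. Two deterministic estimates are deferred to the appendix.

\section{Setup and preliminaries}\label{sec.setup}

Fix $d\in\N$ and $T>0$, and put $h:=T/n$ and $\ep:=h^{1/4}$. Limits refer to $n\to\infty$, and $h$ is always assumed to be small. Constants $C$ may change from line to line and depend neither on $h$ nor on the time index. The space $\sym$ of symmetric matrices carries the trace inner product. We impose the following standing assumption.
\begin{enumerate}
\item[(V)] The set $E\subset\sym$ is compact and convex and consists of positive definite matrices. The process $V$ is a diffusion in $\sym$ with bounded Lipschitz drift $b$ and bounded Lipschitz dispersion coefficient $\sigma$, and it leaves $E$ invariant.
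\end{enumerate}
The operator $a:=\sigma\sigma^*$ may be degenerate. Let $K_t$ be the transition kernel of $V$. If $V'\sim K_h(v,\cdot)$ and $\Xi:=(V'-v)/\ep^2$, then, uniformly in $v\in E$,
\begin{equation}\label{eq.kernel}
\E[\Xi]=\ep^2b(v)+O(\ep^4),\qquad \E[\Xi\otimes\Xi]=a(v)+O(\ep^2),\qquad \E\big[e^{|\Xi|^2/C}\big]\le2.
\end{equation}

Let $q_v$ be the density of $N(0,v)$. For $\pi\in\Pc(E)$, we write $m(\pi)$ for the mean, $S(\pi):=\ep^{-2}\Cov(\pi)$ for the rescaled covariance operator, and $\pi^z$ for the probability measure proportional to $q_v(z)\,\pi(\d v)$. Fix $x_0\in\R^d$ and $v_0\in E$. Given normalized returns $z_1,\dots,z_n\in\R^d$, the prices and the filter of \eqref{eq.model} are
\begin{equation}\label{eq.filter}
X_k:=x_0+\sqrt h\sum_{j=1}^kz_j,\qquad \pi_0:=\delta_{v_0},\qquad \pi_k^0:=\pi_{k-1}K_h,\qquad \pi_k:=(\pi_k^0)^{z_k}.
\end{equation}
The reference law of the $k$-th return, given the earlier ones, is $\mu_k:=\int N(0,hv)\,\pi_k^0(\d v)$. Put $m_k:=m(\pi_k)$, and let $X^h$ and $m^h$ be the linear interpolations of $(X_k)$ and $(m_k)$ on $[0,T]$. Both are functions of the observed prices.

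We consider the penalties
\begin{equation}\label{eq.penalty}
\alpha_h(\mu,\nu):=h\,\ph\bigg(\inf_{Q\in\operatorname{Cpl}(\mu,\nu)}\int c\Big(\frac{|z-y|}h\Big)\,Q(\d y,\d z)\bigg)
\end{equation}
under a second standing assumption.
\begin{enumerate}
\item[(P)] The function $c\colon[0,\infty)\to[0,\infty)$ is convex with $c(0)=0$, and there is some $p>1$ with $\liminf_{r\to\infty}c(r)/r^p>0$. The function $\ph\colon[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite near zero, and not identically zero, with $\ph(0)=0$. We set $\ph(\infty):=\infty$.
\end{enumerate}
This covers optimal transport penalties, Wasserstein penalties, and Wasserstein balls. Note that $c$ and $\ph$ are nondecreasing and $\ph(r)\ge r/C-C$.

A \emph{payoff} is a bounded continuous function $F$ on $\mathrm C([0,T];\R^d\times\sym)$. Its risk is $\rho_h(F):=F_0$, where $F_n(z_1,\dots,z_n):=F(X^h,m^h)$ and
\begin{equation}\label{eq.recursion}
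F_{k-1}(z_1,\dots,z_{k-1}):=\sup_{\nu\in\Pc(\R^d)}\bigg(\int F_k\big(z_1,\dots,z_{k-1},z/\sqrt h\big)\,\nu(\d z)-\alpha_h(\mu_k,\nu)\bigg).
\end{equation}

A \emph{strategy} is an adapted sequence $(\tilde V_k,\xi_k,\beta_k)$ on some probability space with a filtration $(\Fc_k)$ such that the following holds. The objects in \eqref{eq.filter} are computed from
\[
Z_k:=Y_k+\sqrt h\,\beta_k,\qquad\text{where}\quad Y_k:=\tilde V_k^{1/2}\xi_k,
\]
and, given $\Fc_{k-1}$, the pair $(\tilde V_k,\xi_k)$ has law $\pi_k^0\otimes N(0,\id)$. Thus $\sqrt hY_k$ is a draw from $\mu_k$, which is then displaced by $h\beta_k$. The functions $F_k$ are upper semianalytic, and dynamic programming \cite[Chapters 7 and 8]{BS} gives
\begin{equation}\label{eq.dp}
\rho_h(F)=\sup\big(\E[F(X^h,m^h)]-\Cc\big),\qquad \Cc:=h\sum_{k=1}^n\E\Big[\ph\big(\E[c(|\beta_k|)\,|\,\Fc_{k-1}]\big)\Big],
\end{equation}
where the supremum runs over all strategies. We call $\Cc$ the \emph{cost} of the strategy.

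Finally, $\nabla_v\log q_v(y)=\Ic_v(yy^\top-v)$, where $\Ic_vM:=\frac12v^{-1}Mv^{-1}$ is the Fisher information operator on $\sym$. For $Y\sim N(0,v)$, the matrix $YY^\top$ has covariance $\Ic_v^{-1}$. We define
\begin{equation}\label{eq.gain}
\Omega_v:=\big(\Ic_v^{1/2}a(v)\Ic_v^{1/2}\big)^{1/2},\qquad H_v:=\Ic_v^{-1/2}\Omega_v\Ic_v^{1/2},
\end{equation}
so that $H_v\Ic_v^{-1}H_v^*=a(v)$. Since the map $M\mapsto(MM^*)^{1/2}$ is Lipschitz \cite{AY}, so is $v\mapsto H_v$ on $E$.

\section{First-order perturbation of the filter}\label{sec.filter}

In this section, we assume \eqref{eq.growth} and fix, for every $n$, a strategy with $\Cc\le C$. The aim is to show that $(X_k,m_k)$ approximately follows the Euler scheme of a controlled diffusion.

We write $\zeta\lesssim r$ if $|\zeta|\le\Lambda_h|\log h|^Cr$ with random variables $\Lambda_h$ that are bounded in probability and do not depend on $k$. The symbol $o_\P(1)$ denotes terms whose maximal norm over $k\le n$ tends to zero in probability. By Lenglart's inequality, a martingale starting at zero is $o_\P(1)$ if its predictable quadratic variation is.

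Put $\kappa_k:=h|\beta_k|^{4/3}$. Since $h\sum_k\E[c(|\beta_k|)]\le C$, we have $\E[\sum_k\kappa_k]\le C$ and $\E[\max_k\kappa_k]\le hr^{4/3}+C\sup_{s\ge r}s^{4/3}/c(s)$ for all large $r$. Therefore
\begin{equation}\label{eq.kappa}
\sum_k\kappa_k\lesssim1,\qquad \sum_k\kappa_k^{3/2}=o_\P(1),\qquad |Y_k|\lesssim1,
\end{equation}
the last bound by the Gaussian tails of $Y_k$.

Each period consists of the prediction $\pi_{k-1}\mapsto\pi_k^0$, the unperturbed update $\pi_k^0\mapsto\pi_k^-:=(\pi_k^0)^{Y_k}$, and the perturbation $\pi_k^-\mapsto\pi_k$. We denote the corresponding means and rescaled covariances by $m_k^0,m_k^-,m_k$ and $S_k^0,S_k^-,S_k$, and set
\[
\eta_k:=Y_kY_k^\top-m_k^0,\qquad \Delta_k:=Z_kZ_k^\top-Y_kY_k^\top=\ep^2(Y_k\beta_k^\top+\beta_kY_k^\top)+\ep^4\beta_k\beta_k^\top.
\]
The $\eta_k$ are martingale differences with bounded conditional moments. The measure $\pi_k$ is proportional to $e^{\psi_k}\pi_k^-$, where $\psi_k(v):=-\frac12\langle v^{-1},\Delta_k\rangle$ has gradient $\Ic_v\Delta_k$. We measure the perturbation by
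\begin{equation}\label{eq.tau}
\tau_k:=C_0\big(\ep^3|Y_k||\beta_k|+\ep^5|\beta_k|^2\big)=C_0|Y_k|\kappa_k^{3/4}+C_0\ep^{-1}\kappa_k^{3/2},
\end{equation}
with $C_0$ so large that $|\Delta_k|+|\nabla\psi_k|+|\nabla^2\psi_k|\le\tau_k/\ep$ on $E$. Its recent history is recorded by
\[
J_0:=0,\qquad J_k:=(1-\ep^2/2)J_{k-1}+\tau_k.
\]

We compare the filter with a moving average of the unperturbed draws. Let $\operatorname{pr}$ be the projection onto a closed ball in $\sym$ that contains all points within distance one of $E$, and let
\[
A_0:=v_0,\qquad A_k:=\operatorname{pr}\big((1-\ep^2)A_{k-1}+\ep^2Y_kY_k^\top\big).
\]
With a constant $\gamma>0$ to be chosen in the next proof, we call $\pi\in\Pc(E)$ \emph{$R$-concentrated at $A$} if $R\ge1$ and
\[
\int\exp\Big(\frac{\gamma|v-A|^2}{4\ep^2}\Big)\,\pi(\d v)\le e^{R^2}.
\]
The point of the following a priori estimate is that its bound is linear in the perturbations.

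\begin{lemma}\label{lem.conc}
There is an adapted process $U$ such that $\E[e^{U_k}]\le C$, the process $e^{-C\ep^2k}(1+e^{U_k})$ is a supermartingale, and the following holds with
\[
R_k:=U_k+3J_k/\sqrt\gamma,\qquad R_k^-:=R_k-3\tau_k/\sqrt\gamma.
\]
The measures $\pi_k^-$, $\pi_k$, and $\pi_{k+1}^0$ are, respectively, $R_k^-$-, $R_k$-, and $2R_k$-concentrated at $A_k$.
\end{lemma}

\begin{proof}
Let $D_0:=0$, $D_k^-:=(1-\ep^2)D_{k-1}$, and $D_k:=D_k^-+\tau_k/\gamma$. Define
\[
G_k:=\log\int\exp\Big(\gamma\big(|v-A_k|/\ep-D_k\big)_+^2\Big)\,\pi_k(\d v),\qquad N_k:=\big(1+G_k+\gamma D_k^2\big)^{1/2},
\]
and define $G_k^-$ and $N_k^-$ in the same way from $A_k$, $D_k^-$, and $\pi_k^-$.

\emph{Step 1: prediction and update.} We condition on $\Fc_{k-1}$. Fix $v\in E$, draw $V'\sim K_h(v,\cdot)$ and then $Y\sim N(0,V')$, and compute $A'$ from $A_{k-1}$ and $Y$ like $A_k$. Put
\[
w:=\frac{v-A_{k-1}}\ep,\qquad w':=\frac{V'-A'}\ep,\qquad \Xi':=\frac{V'-v}{\ep^2}+v-YY^\top.
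\]
Then $|w|,|w'|\le C/\ep$ and, as the projection is nonexpansive, $|w'|\le|(1-\ep^2)w+\ep\Xi'|$. By \eqref{eq.kernel}, $\E[\Xi']=O(\ep^2)$ and $\E[e^{|\Xi'|/C}]\le C$.

Let $r:=(|w|-D_{k-1})_+$ and $\Phi(u):=(|u|-D_k^-)_+^2$. The gradient of $\Phi$ is $2$-Lipschitz. At $(1-\ep^2)w$, the function $\Phi$ has value $(1-\ep^2)^2r^2$ and a gradient $e$ with $|e|\le2r$. For a large constant $C_1$, it follows that
\[
\Phi(w')\le(1-\ep^2)^2r^2+\delta,\qquad \delta:=\ep\langle e,\Xi'\rangle+\min\{\ep^2|\Xi'|^2,C_1|\Xi'|\}.
\]
Indeed, this is Taylor's estimate if $|\Xi'|\le C_1/\ep^2$, and otherwise $\delta\ge(C_1-2C)C_1/\ep^2\ge|w'|^2$. We have $|\delta|\le C|\Xi'|$, $\E[\delta]\le C\ep^2$, and $\delta^2\le C\ep^2(r^2|\Xi'|^2+|\Xi'|^4)$. For all small $\gamma$, with $C$ independent of $\gamma$, we obtain
\[
\E[e^{\gamma\delta}]\le1+\gamma\E[\delta]+\gamma^2\E[\delta^2e^{\gamma|\delta|}]\le\exp(C\ep^2+C\gamma^2\ep^2r^2).
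\]
We fix such a $\gamma$ with $C\gamma\le\frac12$. Then $\E[e^{\gamma\Phi(w')}]\le\exp((1-\ep^2)\gamma r^2+C\ep^2)$. If $v$ is drawn from $\pi_{k-1}$, then $(\pi_k^0)^Y$ is the conditional law of $V'$ given $Y$. Hence Jensen's inequality yields
\[
\E\big[e^{G_k^-}\,\big|\,\Fc_{k-1}\big]\le\exp\big((1-\ep^2)G_{k-1}+C\ep^2\big).
\]
For $s\ge1$, the map $x\mapsto\exp\sqrt{s+\log x}$ is increasing and concave on $[1,\infty)$. Thus
\begin{equation}\label{eq.step1}
\E\big[e^{N_k^-}\,\big|\,\Fc_{k-1}\big]\le\exp\sqrt{(1-\ep^2)N_{k-1}^2+C\ep^2}\le\exp\big((1-\ep^2/2)N_{k-1}+C\ep^2\big).
\end{equation}

\emph{Step 2: perturbation.} Now let $w:=(v-A_k)/\ep$. Subtracting from $\psi_k$ the value of a Lipschitz extension at $A_k$, we may assume that $|\psi_k|\le\tau_k|w|$ on $E$. Distinguishing the cases $|w|\le D_k$ and $|w|>D_k$, we find
\[
\gamma(|w|-D_k)_+^2+\tau_k|w|\le\gamma(|w|-D_k^-)_+^2+\tau_kD_k.
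\]
Moreover, by Jensen's inequality, $-\log\int e^{\psi_k}\,\d\pi_k^-\le\tau_k\big(D_k^-+(G_k^-/\gamma)^{1/2}\big)$. Since $\gamma D_k^2-\gamma(D_k^-)^2=\tau_k(D_k+D_k^-)$, these bounds give
\[
N_k^2-(N_k^-)^2\le2\tau_k(D_k+D_k^-)+\tau_k(G_k^-/\gamma)^{1/2}\le\frac{5\tau_kN_k^-}{\sqrt\gamma}+\frac{2\tau_k^2}\gamma.
\]
Hence $N_k\le N_k^-+3\tau_k/\sqrt\gamma$.

\emph{Step 3: conclusion.} Put $U_0:=1$ and $U_k:=N_k^--3(J_k-\tau_k)/\sqrt\gamma$, so that $R_k^-=N_k^-$ and $R_k\ge N_k$. By \eqref{eq.step1},
\[
\E[e^{U_k}\,|\,\Fc_{k-1}]\le e^{C\ep^2}\big(e^{U_{k-1}}\big)^{1-\ep^2/2}.
\]
Jensen's inequality gives the bound on $\E[e^{U_k}]$, and $x^{1-\ep^2/2}\le x+\ep^2/2$ gives the supermartingale property. As $\frac12|w|^2\le(|w|-D_k)_+^2+D_k^2$, we have $\int e^{\gamma|w|^2/2}\,\d\pi_k\le e^{R_k^2}$, and likewise for $\pi_k^-$. Together with \eqref{eq.kernel}, this implies $\int e^{\gamma|w|^2/4}\,\d\pi_{k+1}^0\le2e^{R_k^2}$.
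\end{proof}

By Lemma \ref{lem.tilt}, $|m_k-A_k|\le C\ep R_k$. If $\ep R_k$ is small, then $A_k$ is an interior point of the ball and the projection is inactive, so that
\begin{equation}\label{eq.A}
A_k-A_{k-1}=\ep^2\eta_k+\ep^2(m_k^0-A_{k-1})=\ep^2\eta_k+O(\ep^3R_{k-1}).
\end{equation}
We will follow $A_k$ instead of $m_k$ while $J_k$ is large. To that end, let
\[
\chi_k:=\min\{1,(2-J_k)_+\},\qquad \Nc:=\{k\le n\,|\,J_k>1\}.
\]

\begin{lemma}\label{lem.bad}\
\begin{enumerate}
\item[a)] If $\chi_{k-1}+\chi_k>0$, then $R_{k-1}+R_k^-\lesssim1$. All moments of $R_k1_{\{\chi_k>0\}}$ are bounded, uniformly in $k$ and $h$.
\item[b)] We have $\#\Nc\lesssim\ep^{-8/3}$, $\ep R_k=o_\P(1)$, and $\ep^3\sum_{k\in\Nc}R_k=o_\P(1)$.
\item[c)] We have $\sum_k\tau_k\lesssim\ep^{-1}$ and
\[
\sum_k|\chi_k-\chi_{k-1}|\lesssim\ep^{-2/3},\qquad\sum_k\chi_k\tau_k^2\lesssim\ep^{-2/3},\qquad\sum_k\chi_k\kappa_k^{3/2}\lesssim\ep^{1/3}.
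\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) If $\chi_{k-1}+\chi_k>0$, then $J_{k-1}\le4$. Both claims now follow from $\E[e^{U_k}]\le C$, which also gives $(U_k)_+\lesssim1$.

b) Write $\tau_k=\tau_k'+\tau_k''$ as in \eqref{eq.tau} and, accordingly, $J_k=J_k'+J_k''$. Let $Q_k:=\sum_{j\le k}(1-\ep^2/2)^{2(k-j)/3}\kappa_j$. Then $Q_k\lesssim1$ and $\sum_kQ_k\lesssim\ep^{-2}$. H\"older's inequality and the superadditivity of $x\mapsto x^{3/2}$ give
\[
J_k'\lesssim\ep^{-1/2}Q_k^{3/4},\qquad J_k''\le C_0\ep^{-1}Q_k^{3/2}.
\]
Thus $\ep^{2/3}\lesssim Q_k$ for $k\in\Nc$, which proves the bound on $\#\Nc$. Further, $\ep J_k'\lesssim\ep^{1/2}$ and
\[
\ep^3\sum_{k\in\Nc}\big((U_k)_++J_k'\big)\lesssim\ep^3\#\Nc+\ep^{5/2}\Big(\sum_kQ_k\Big)^{3/4}(\#\Nc)^{1/4}\lesssim\ep^{1/3}.
\]
Finally, $\ep J_k''$ and $\ep^3\sum_kJ_k''$ are at most $2C_0\sum_k\kappa_k^{3/2}=o_\P(1)$.

c) The bound on $\sum_k\tau_k$ follows from \eqref{eq.kappa} and $\sum_k\kappa_k^{3/4}\lesssim n^{1/4}$. An increase $\chi_k>\chi_{k-1}$ requires $1<J_{k-1}\le4$ and is at most $2\ep^2$. Hence the total variation of $\chi$ is at most $1+4\ep^2\#\Nc$. If $\chi_k>0$, then $\tau_k\le2$. In this case, $\kappa_k^{1/2}\le C\ep^{1/3}$ and $\tau_k^2\le C(\tau_k')^{4/3}+C(\tau_k'')^{2/3}\lesssim\ep^{-2/3}\kappa_k$.
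\end{proof}

We can now expand the mean of the filter in terms of the gain $H_k^h:=\chi_kS_k\Ic_{m_k}$. Since $|S_k|\le CR_k^2$, all moments of $S_k1_{\{\chi_k>0\}}$ and $H_k^h$ are uniformly bounded.

\begin{lemma}\label{lem.expansion}
The laws of $m^h$ are tight in $\mathrm C([0,T];E)$, and
\begin{gather}
m_k=v_0+\sum_{j=1}^k\Big(hb(m_{j-1})+H^h_{j-1}\big[\ep^2\eta_j+h(Y_j\beta_j^\top+\beta_jY_j^\top)\big]\Big)+o_\P(1),\label{eq.mean}\\
h\sum_{j<k}\chi_j\big(S_j\Ic_{m_j}S_j-a(m_j)\big)=o_\P(1).\label{eq.variance}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Rc_k:=(R_{k-1}+|Y_k|)^C$. We use \eqref{eq.kernel} for the prediction, and Lemma \ref{lem.tilt} with $\psi(v)=\log q_v(Y_k)$ and $\tau=C\ep(1+|Y_k|^2)$ for the update. This yields
\begin{equation}\label{eq.onestep}
\begin{aligned}
m_k^0&=m_{k-1}+hb(m_{k-1})+O(\ep^5\Rc_k),& S_k^0&=S_{k-1}+\ep^2a(m_{k-1})+O(\ep^3\Rc_k),\\
m_k^-&=m_k^0+\ep^2S_{k-1}\Ic_{m_{k-1}}\eta_k+O(\ep^3\Rc_k),\quad& S_k^-&=S_{k-1}+O(\ep\Rc_k).
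\end{aligned}
\end{equation}
By Lemma \ref{lem.bad} b), the process $A_k+\chi_k(m_k-A_k)$ equals $m_k+o_\P(1)$. Its $k$-th increment is
\[
(1-\chi_{k-1})(A_k-A_{k-1})+(\chi_k-\chi_{k-1})(m_k^--A_k)+\chi_{k-1}(m_k^--m_{k-1})+\chi_k(m_k-m_k^-).
\]
We sum these four terms separately, using Lemma \ref{lem.bad} throughout.

With probability tending to one, \eqref{eq.A} holds for all $k$. The first terms then add up to a martingale with predictable quadratic variation at most $Ch\#\Nc$, plus $O(\ep^3\sum_{k\in\Nc}R_k)$. Both are $o_\P(1)$. The norms of the second terms have sum $\lesssim\ep\cdot\ep^{-2/3}$.

For the third terms, note that $\chi_{k-1}(m_k^--m_k^0)-\ep^2H_{k-1}^h\eta_k$ is a martingale difference. By \eqref{eq.onestep}, the total predictable quadratic variation is $\lesssim n\ep^6=T\ep^2$. As $h\#\Nc=o_\P(1)$, the third terms contribute $\sum_{j\le k}(hb(m_{j-1})+\ep^2H_{j-1}^h\eta_j)+o_\P(1)$.

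By Lemma \ref{lem.tilt} with $\psi=\psi_k$, the fourth term is $\ep^2\chi_kS_k^-\Ic_{m_k^-}\Delta_k$, up to errors whose norms have sum
\[
\lesssim\ep^2\sum_k\tau_k+\ep\sum_k\chi_k\tau_k^2\lesssim\ep^{1/3}.
\]
The part $\ep^4\beta_k\beta_k^\top$ of $\Delta_k$ contributes $\lesssim\sum_k\chi_k\kappa_k^{3/2}\lesssim\ep^{1/3}$. In the remaining part, we replace $\chi_kS_k^-\Ic_{m_k^-}$ by $H_{k-1}^h$. By \eqref{eq.onestep}, the two differ by $\lesssim\ep+|\chi_k-\chi_{k-1}|$. Since $h\sum_k|\beta_k|\lesssim1$ and $h|\beta_k|=\ep\kappa_k^{3/4}\lesssim\ep$, the total error is again $\lesssim\ep^{1/3}$. This proves \eqref{eq.mean}.

The interpolated martingale in \eqref{eq.mean} is tight by the Burkholder and Kolmogorov estimates with fourth moments. By H\"older's inequality, the time derivative of the remaining sum is bounded in $L^{5/4}(\P\otimes\d t)$. Hence $m^h$ is tight.

Next, $\E[\eta_k\otimes\eta_k|\Fc_{k-1}]=\Ic_{m_{k-1}}^{-1}+O(\ep R_{k-1})$. The law of total variance and \eqref{eq.onestep} give
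\begin{align*}
\ep^2\E[S_k^-|\Fc_{k-1}]&=\ep^2S_k^0-\E\big[(m_k^--m_k^0)^{\otimes2}\,\big|\,\Fc_{k-1}\big]\\
&=\ep^2S_{k-1}+h\big(a(m_{k-1})-S_{k-1}\Ic_{m_{k-1}}S_{k-1}\big)+O(\ep^5R_{k-1}^C).
\end{align*}
The process $\ep^2\chi_kS_k$ is $o_\P(1)$, and its $k$-th increment is
\[
\ep^2\chi_{k-1}(S_k^--S_{k-1})+\ep^2(\chi_k-\chi_{k-1})S_k^-+\ep^2\chi_k(S_k-S_k^-).
\]
By Lemma \ref{lem.tilt}, the last two terms contribute $\lesssim\ep^{4/3}+\ep^2\sum_k\tau_k\lesssim\ep$ in total. The martingale part of the first terms has predictable quadratic variation $\lesssim n\ep^6$. Their compensator is therefore $o_\P(1)$, which gives \eqref{eq.variance}.
\end{proof}

Equation \eqref{eq.variance} only fixes the time average of a quadratic function of $S_k$, whereas the perturbation enters \eqref{eq.mean} through $S_k$ itself. A pointwise lower bound excludes oscillations.

\begin{proposition}\label{prop.gain}
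For every $r\ge1$, we have $h\sum_{k<n}\E\big[|H_k^h-H_{m_k}|^r\big]\to0$.
\end{proposition}

\begin{proof}
Let $\Sigma_k:=\Ic_{m_k}^{1/2}S_k\Ic_{m_k}^{1/2}-\Omega_{m_k}$. Fix $L\ge1$, let $N:=\lfloor L\ep^{-2}\rfloor$ and $k\ge N$, and consider the indices $j\in[k-N,k]$ on the event $\{J_k\le1\}$. In this paragraph, bounds may depend on $L$ but are uniform in $k$ and $h$. By the definition of $J$, both $\max_jJ_j$ and $\sum_j\tau_j$ are bounded. The supermartingale in Lemma \ref{lem.conc} shows that $\max_jR_j$ is bounded in probability. By Doob's inequality, so is $\ep\max_j|\sum_{i=k-N+1}^j\eta_i|$. By \eqref{eq.A}, the same then holds for $\max_j|A_j-m_k|/\ep$ and $\max_{j>k-N}|m_j^0-m_k|/\ep$. Note that
\[
Z_jZ_j^\top-m_k=\Delta_j+\eta_j+(m_j^0-m_k),\qquad \ep|\Delta_j|\le\tau_j.
\]
Hence, for every $\delta>0$, there is an $M$ such that the assumptions of Lemma \ref{lem.kalman} hold on this window with $v_*=m_k$, except on a subset of $\{J_k\le1\}$ of probability at most $\delta$. Where they hold, $\Sigma_k\ge-\id/L$.

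The negative part $(\Sigma_k)_-$ is bounded, $hN\to0$, and $h\E[\#\Nc]\to0$ by bounded convergence. As $L$ and $\delta$ were arbitrary,
\begin{equation}\label{eq.negative}
h\sum_{k<n}\E\big[|(\Sigma_k)_-|\big]\to0.
\end{equation}

The summands in \eqref{eq.variance} are bounded in $L^2$, and $m^h$ is tight. Approximating $\Ic_{m^h}$ by step processes on a fixed fine partition of $[0,T]$, we may therefore insert the factor $\Ic_{m_j}$ in \eqref{eq.variance}. Taking traces and expectations, we obtain
\[
h\sum_{k<n}\E\Big[\chi_k\tr\big((\Sigma_k+\Omega_{m_k})^2-\Omega_{m_k}^2\big)\Big]\to0.
\]
Since $\Omega_{m_k}\ge0$, the trace is at least $|\Sigma_k|^2-C|(\Sigma_k)_-|$. By \eqref{eq.negative}, it follows that $h\sum_k\E[\chi_k|\Sigma_k|^2]\to0$. This gives the claim for $r=2$, and the moment bounds extend it to all $r$.
\end{proof}

Only two moments of each displacement survive in the limit, namely
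\[
\theta_k=(\theta_k^1,\theta_k^2):=\big(\E[\beta_k|\Fc_{k-1}],\,\E[\beta_k\xi_k^\top|\Fc_{k-1}]\big)\in\R^d\times\R^{d\times d}.
\]

\begin{theorem}\label{thm.filter}
Assume (V), (P), and \eqref{eq.growth}. For every sequence of strategies with bounded cost, and with $s_j:=m_{j-1}^{1/2}$,
\begin{align*}
X_k&=x_0+\sum_{j=1}^k\big(h\theta_j^1+\sqrt h\,s_j\xi_j\big)+o_\P(1),\\
m_k&=v_0+\sum_{j=1}^k\Big(hb(m_{j-1})+H_{m_{j-1}}\big[h\theta_j^2s_j+hs_j(\theta_j^2)^\top+\sqrt h\,s_j(\xi_j\xi_j^\top-\id)s_j\big]\Big)+o_\P(1).
\end{align*}
\end{theorem}

\begin{proof}
We have $|Y_j-s_j\xi_j|\le C|\tilde V_j-m_{j-1}||\xi_j|$ and $\E[|\tilde V_j-m_{j-1}|^r|\Fc_{j-1}]\le C\min\{1,\ep R_{j-1}\}^r$. Thus $h\sum_j\E[|Y_j-s_j\xi_j|^r]\to0$ for all $r\ge1$. In \eqref{eq.filter} and \eqref{eq.mean}, we may consequently replace $Y_j$ by $s_j\xi_j$, $\eta_j$ by $s_j(\xi_j\xi_j^\top-\id)s_j$, and, by Proposition \ref{prop.gain}, $H_{j-1}^h$ by $H_{m_{j-1}}$. Here we use Doob's inequality for the martingales, and H\"older's inequality with $h\sum_j\E[|\beta_j|^{4/3}]\le C$ for the terms containing $\beta_j$.

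Replacing $(\beta_j,\beta_j\xi_j^\top)$ by $\theta_j$ changes the sums by a martingale. By Burkholder's inequality, the moment of order $5/4$ of its maximum is at most $Ch^{5/4}\sum_j\E[(|\beta_j|(1+|\xi_j|))^{5/4}]\le Ch^{1/4}$.
\end{proof}

\section{Continuous-time limit and control representation}\label{sec.control}

\subsection{The optimal control problem}
Let $\xi\sim N(0,\id)$. For $u\in\R^d$ and $M\in\R^{d\times d}$, define
\begin{equation}\label{eq.g}
g(u,M):=\sup_\beta\Big(\E\big[\langle\beta(\xi),u+M\xi\rangle\big]-\ph\big(\E[c(|\beta(\xi)|)]\big)\Big),
\end{equation}
where $\beta$ ranges over $L^p(N(0,\id);\R^d)$ with $p$ from (P). On this space, the penalty in \eqref{eq.g} is convex, coercive, and weakly lower semicontinuous. Hence the convex conjugate of $g$ is
\begin{equation}\label{eq.gstar}
g^*(\theta)=\min\Big\{\ph\big(\E[c(|\beta(\xi)|)]\big)\,\Big|\,\E[\beta(\xi)]=\theta^1,\ \E[\beta(\xi)\xi^\top]=\theta^2\Big\}.
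\end{equation}
It satisfies $g^*(0)=0$ and $g^*(\theta)\ge|\theta|^p/C-C$. In particular, $g$ is finite.

A \emph{control} is a progressively measurable process $\theta=(\theta^1,\theta^2)$ with $\E[\int_0^Tg^*(\theta_t)\,\d t]<\infty$, defined on a filtered probability space that carries a Brownian motion $(W,B)$. Here $W$ is standard in $\R^d$, and $B$ is independent of $W$ with values in $\sym$ and covariance $2\id$, which is the covariance of $\xi\xi^\top$. The controlled dynamics start at $(x_0,v_0)$ and read
\begin{equation}\label{eq.sde}
\begin{aligned}
\d X_t&=\theta_t^1\,\d t+V_t^{1/2}\,\d W_t,\\
\d V_t&=\Big(b(V_t)+H_{V_t}\big[\theta_t^2V_t^{1/2}+V_t^{1/2}(\theta_t^2)^\top\big]\Big)\d t+H_{V_t}\big[V_t^{1/2}\,\d B_t\,V_t^{1/2}\big].
\end{aligned}
\end{equation}
We extend the coefficients beyond $E$ by composing them with the projection onto $E$. They are then bounded and Lipschitz. Thus \eqref{eq.sde} has a unique strong solution, and convergence of controls in $L^1(\P\otimes\d t)$ implies uniform convergence of the solutions in probability. By \eqref{eq.gain}, for $\theta=0$ the process $V$ has the law prescribed in (V). We define
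\[
\rho(F):=\sup_\theta\E\bigg[F(X,V)-\int_0^Tg^*(\theta_t)\,\d t\bigg].
\]
If $\mathcal L$ denotes the generator of \eqref{eq.sde} for $\theta=0$, the Hamilton--Jacobi--Bellman operator of this problem is
\[
\mathcal Af=\mathcal Lf+g\big(\nabla_xf,\;2(H_v^*\nabla_vf)\,v^{1/2}\big).
\]

\subsection{Identification of the limit}

\begin{theorem}\label{thm.main}
Assume (V), (P), and \eqref{eq.growth}. Then, for all $T>0$, $x_0\in\R^d$, $v_0\in E$, and every payoff $F$,
\[
\lim_{n\to\infty}\rho_h(F)=\rho(F).
\]
Moreover, under asymptotically optimal strategies in \eqref{eq.dp}, the laws of $(X^h,m^h)$ are tight, and each limit point is the law of an optimally controlled solution to \eqref{eq.sde}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Consider strategies with bounded cost. Let $W^h$, $B^h$, and $\Theta^h$ be the linear interpolations of the partial sums of $\sqrt h\xi_k$, $\sqrt h(\xi_k\xi_k^\top-\id)$, and $h\theta_k$. Conditioning $\beta_k$ on $\Fc_{k-1}$ and $\xi_k$, we infer from \eqref{eq.gstar} and Jensen's inequality that
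\[
h\sum_k\E[g^*(\theta_k)]\le\Cc.
\]
Thus the derivatives of $\Theta^h$ are bounded in $L^p(\P\otimes\d t)$. By Theorem \ref{thm.filter}, the family $(X^h,m^h,W^h,B^h,\Theta^h)$ is tight.

Let $(X,V,W,B,\Theta)$ be the limit in law along a subsequence. By lower semicontinuity of convex integral functionals, $\Theta=\int_0^\cdot\theta_t\,\d t$ with $\E[\int_0^Tg^*(\theta_t)\,\d t]\le\liminf\Cc$. The vector $\xi_k$ is independent of $\Fc_{k-1}$ and uncorrelated with $\xi_k\xi_k^\top$. Hence $(W,B)$ is a Brownian motion of the required kind in the filtration generated by the limit.

The integrators $W^h$ and $B^h$ come from $L^2$-bounded martingales, and $\Theta^h$ has bounded expected variation. For such integrators, joint convergence in law with the integrands implies joint convergence of the stochastic integrals \cite[Theorem 2.2]{KP}. By Theorem \ref{thm.filter}, the limit therefore solves \eqref{eq.sde}. Along the subsequence,
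\begin{equation}\label{eq.upper}
\limsup\big(\E[F(X^h,m^h)]-\Cc\big)\le\E\bigg[F(X,V)-\int_0^Tg^*(\theta_t)\,\d t\bigg]\le\rho(F).
\end{equation}
Asymptotically optimal strategies satisfy $\Cc\le2\|F\|_\infty+o(1)$. Thus $\limsup\rho_h(F)\le\rho(F)$.

\emph{Lower bound.} Let $\theta$ be a control. We simplify it in three steps, each with an arbitrarily small loss in value. First, on a fine equidistant partition $(t_i)$, we replace $\theta$ on $(t_i,t_{i+1}]$ by its average $\theta^{(i)}$ over the preceding interval, with $\theta^{(0)}:=0$. This is close to $\theta$ in $L^1(\P\otimes\d t)$ and, by convexity, no more expensive. Second, we approximate $(\theta^{(i)},g^*(\theta^{(i)}))$ by points of a countable dense subset of the graph of $g^*$, and then replace all but finitely many values by zero. So we may assume that all $\theta^{(i)}$ lie in a finite set on which $g^*$ is finite.

Third, let $p_i$ be the conditional distribution of $\theta^{(i)}$ given $(W,B)|_{[0,t_i]}$ and the earlier values of $\theta$. The increments of $(W,B)$ after $t_i$ are independent of the past. Hence $\prod_ip_i$ is the conditional distribution of $\theta$ given $(W,B)$. Approximating the $p_i$ in $L^1$ of the Wiener measure changes the joint law little in total variation. We may thus assume that they depend continuously on the path.

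Now define a strategy as follows. After period $\lceil t_i/h\rceil$, draw $\theta^{(i)}$ from $p_i$, evaluated at $(W^h,B^h)$ and the earlier draws. Until the next draw, put $\beta_k:=\beta(\xi_k)$, where $\beta$ is a minimizer in \eqref{eq.gstar} for $\theta^{(i)}$. By Donsker's theorem, $(W^h,B^h,\Theta^h)$ converges in law to $(W,B,\int_0^\cdot\theta_t\,\d t)$, and $\Cc\to\E[\int_0^Tg^*(\theta_t)\,\d t]$. By the first part and strong uniqueness, $(X^h,m^h)$ converges in law to the solution of \eqref{eq.sde}. Hence $\liminf\rho_h(F)\ge\rho(F)$.

The last assertion follows because, for asymptotically optimal strategies, both inequalities in \eqref{eq.upper} are now equalities.
\end{proof}

\begin{example}[Optimal transport penalization]
For $\ph=\id$, pointwise maximization in \eqref{eq.g} gives $g(u,M)=\E[c^*(|u+M\xi|)]$. If $\sigma=0$, then $H=0$, and we recover the correction $c^*(|\nabla_xf|)$ of \cite{FKN}. For $d=1$, we have $H_v=|\sigma(v)|/(\sqrt2v)$, and the cost $c(r)=r^2/2$ leads to
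\[
\mathcal Af=\mathcal Lf+\frac12(\partial_xf)^2+\frac{\sigma(v)^2}v(\partial_vf)^2.
\]
\end{example}

\begin{example}[Wasserstein balls]
Let $c(r)=r^p$ with $p>4/3$, and let $\ph$ be zero on $[0,\delta^p]$ and infinite elsewhere. The admissible laws in \eqref{eq.recursion} form the $p$-Wasserstein ball of radius $\delta h$ around $\mu_k$, and $g(u,M)=\delta\|u+M\xi\|_{L^q}$. For $d=1$, this gives \eqref{eq.intro}. Since the controls are bounded, Girsanov's theorem identifies $\rho(F)$ with the initial value of a backward SDE over the uncontrolled model. It is driven by $(W,B/\sqrt2)$ and has the driver
\[
(z_1,z_2)\mapsto\delta V_t^{-1/2}\big\|z_1+\sqrt2z_2\xi\big\|_{L^q}.
\]
This is strictly increasing in $q$ for $z_2\ne0$. By the strict comparison theorem \cite{EPQ}, two different orders $p$ give the same risk only if the second component of the martingale integrand vanishes identically, i.e., if the position carries no volatility risk.
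\end{example}

\section{Critical growth and second-order perturbation}\label{sec.critical}

We now drop \eqref{eq.growth} and consider one asset with nondegenerate volatility.
\begin{enumerate}
\item[(N)] We have $d=1$, $E=[\lv,\uv]$, $a>0$ on $(\lv,\uv)$, and $v_0\in(\lv,\uv)$.
\end{enumerate}
The strategies in this section have the form $Z_k=Y_k+\zeta_k$, with shifts $\zeta_k$ that are drawn independently of everything else. After conditioning on them, we may treat the shifts as deterministic.

\begin{lemma}\label{lem.outlier}
Assume (N), and let the shifts be deterministic. For every $\delta>0$, there are $v_1>\lv$ and $M>0$ such that the following holds for small $h$, uniformly in the shifts and in $k\le l\le n$.
\begin{enumerate}
\item[a)] We have $\E[m_l-m_k]\ge-C(l-k)h$, and the expected mass of $[\lv,v_1)$ under $\pi_k$ and under $\pi_k^0$ is at most $\delta$.
\item[b)] Let $N:=\lceil h^{-1/2}\rceil\le k$. If $\zeta_k=Mh^{-1/4}$ and $\zeta_j=0$ for $k-N<j<k$, then $\E[\uv-m_k]\le\delta$.
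\end{enumerate}
The same constants work for all smaller horizons $T$.
\end{lemma}

\begin{proof}
a) Let $f$ be bounded and nondecreasing. Then so is $K_hf$, by the comparison theorem for one-dimensional diffusions, and
\begin{equation}\label{eq.mlr}
\frac{\d}{\d u}\int f\,\d\pi^{\sqrt u}=\Cov_{\pi^{\sqrt u}}\Big(f(v),-\frac1{2v}\Big)\ge0.
\end{equation}
The conditional law of $Y_k$ is symmetric and unimodal, so $Z_k^2$ is stochastically larger than $Y_k^2$. Hence $\E[\int f\,\d\pi_k|\Fc_{k-1}]\ge\int f\,\d\pi_k^0$ and, by induction,
\[
\E\Big[\int f\,\d\pi_l\,\Big|\,\Fc_k\Big]\ge\int K_{(l-k)h}f\,\d\pi_k.
\]
The same bound holds with $\pi_l^0$ in place of $\pi_l$ if $l>k$. The choice $f(v)=v$ gives the first claim. For the second one, take $k=0$ and $f=1_{[v_1,\uv]}$. Solutions of a Lipschitz SDE with different starting points never meet, so $V$ does not reach $\lv$ from $v_0$. Thus $\P(\min_{t\le T}V_t<v_1)\le\delta$ for $v_1$ close to $\lv$.

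b) Let $\delta'>0$ be small, and choose $v_1<\uv-\delta'$ as in a) for $\delta'$. Constants $C'$ may depend on $\delta'$ but not on $M$. For small $t$,
\begin{equation}\label{eq.heat}
K_t\big(v,[\uv-\delta',\uv]\big)\ge e^{-C'/t}\quad\text{for all }v\in[v_1,\uv].
\end{equation}
Indeed, by monotonicity we may take $v=v_1$. Add the drift $(\uv-\delta'/2-v_1)/t$ until the process leaves a compact neighbourhood of $[v_1,\uv-\delta'/2]$ in $(\lv,\uv)$. The new process ends in $[\uv-\delta',\uv]$ with probability at least $\frac12$, and its relative entropy is at most $C'/t$ by Girsanov's theorem. The entropy inequality gives \eqref{eq.heat}.

By a) and Markov's inequality, with probability at least $1-4\delta'$ we have
\[
\pi_{k-N}([v_1,\uv])\ge\frac12,\qquad\sum_{k-N<j<k}(1+Y_j^2)\le C'N,\qquad Z_k^2\ge\frac{M^2N}2.
\]
On this event, the likelihood of the $N-1$ intermediate returns varies over all paths in $E$ by a factor of at most $e^{C'N}$. Using \eqref{eq.heat} with $t=Nh\ge1/N$, we get $\pi_k^0([\uv-\delta',\uv])\ge e^{-C'N}$. Bayes' formula then gives
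\[
\pi_k([\lv,\uv-2\delta'])\le C\exp\Big(C'N-\frac{\delta'M^2N}{4\uv^2}\Big),
\]
which tends to zero if $M$ is large. Hence $\E[\uv-m_k]\le C\delta'$ for small $h$.
\end{proof}

In the \emph{outlier strategy} with rate $\lambda>0$, the shifts are independent and equal $Mh^{-1/4}$ with probability $\lambda h$, and zero otherwise. Its cost is
\begin{equation}\label{eq.outliercost}
\Cc=T\ph\big(\lambda h\,c(Mh^{-3/4})\big).
\end{equation}

\begin{theorem}\label{thm.sharp}
Assume (V), (P), and (N). Then $\rho_h(F)\to\rho(F)$ for all $T>0$ and all payoffs $F$ if and only if $c(r)/r^{4/3}\to\infty$ as $r\to\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm.main}. Suppose that $c(r_i)\le C_1r_i^{4/3}$ along a sequence $r_i\to\infty$. Let $\delta:=(\uv-v_0)/8$, and take $M$ from Lemma \ref{lem.outlier} for the horizon one. Fix $\lambda>0$ with $\ph_0:=\ph(2\lambda C_1M^{4/3})<\infty$. Let $F(X,V):=f(V_T)$, where $f\ge0$ is smooth with compact support, vanishes within distance $\delta$ of $v_0$, and equals $\Lambda:=4(1+\ph_0)/\lambda$ on $[\uv-4\delta,\uv]$.

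For each $i$, choose the largest $n$ with $Mh^{-3/4}\le r_i$. Along these $n$, the cost \eqref{eq.outliercost} is at most $T\ph_0$. With probability tending to $\lambda Te^{-\lambda T}$, there is exactly one outlier and it occurs after period $N$. Given this event, Lemma \ref{lem.outlier} yields $\E[\uv-m_n]\le\delta+CT\le2\delta$ for small $T$, so that $f(m_n)=\Lambda$ with conditional probability at least $\frac12$. For all small $T$, it follows that
\[
\limsup_{n\to\infty}\rho_h(F)\ge T\big(\Lambda\lambda e^{-\lambda T}/2-\ph_0\big)\ge T.
\]

On the other hand, $\mathcal Af$ is bounded and vanishes within distance $\delta$ of $v_0$. By It\^o's formula, every control satisfies
\[
\E\bigg[f(V_T)-\int_0^Tg^*(\theta_t)\,\d t\bigg]\le\E\bigg[\int_0^T\mathcal Af(V_t)\,\d t\bigg]\le CT\,\P\Big(\max_{t\le T}|V_t-v_0|\ge\delta\Big).
\]
Only controls with expected cost at most $\|f\|_\infty$ matter. They satisfy $\E[\int_0^T|\theta_t|\,\d t]\le CT^{1-1/p}$, so the last probability tends to zero as $T\downarrow0$, uniformly over these controls. Thus $\rho(F)=o(T)$, and the convergence fails for small $T$.
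\end{proof}

We finally turn to martingale penalties with the scaling of \cite{FKN}. Let $\rho_h^{\rm mart}$ be defined by \eqref{eq.recursion} with $\alpha_h(\mu,\nu)$ replaced by
\[
h\,\ph\bigg(\inf_{Q\in\operatorname{Mart}(\mu,\nu)}\int c\Big(\frac{|z-y|^2}{2h}\Big)\,Q(\d y,\d z)\bigg),
\]
where $\operatorname{Mart}(\mu,\nu)$ is the set of martingale couplings. In \cite{FKN}, additional variance has to be paid for in the limit. With hidden volatility, raising the variance to $\uv$ is free.

\begin{theorem}\label{thm.collapse}
Assume (V), (P), and (N), and let $F$ be a payoff that depends on the price path only.
\begin{enumerate}
\item[a)] If $c(r)/r^{4/3}\to0$ as $r\to\infty$, then $\liminf\rho_h(F)\ge\E[F(x_0+\sqrt{\uv}\,W)]$.
\item[b)] Without further assumptions on $c$, we have $\liminf\rho_h^{\rm mart}(F)\ge\E[F(x_0+\sqrt{\uv}\,W)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\E[Y_k^2|\Fc_{k-1}]=m_k^0$. By the martingale central limit theorem, the interpolated partial sums of $\sqrt hY_k$ converge in law to $\sqrt{\uv}\,W$ as soon as
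\begin{equation}\label{eq.top}
h\sum_k\E[\uv-m_k^0]\to0.
\end{equation}

a) Fix $\delta>0$ and $\lambda\ge1$, and use the outlier strategy with $M$ from Lemma \ref{lem.outlier}. Its cost \eqref{eq.outliercost} and its expected total displacement $T\lambda Mh^{1/4}$ tend to zero. So does the probability that two outliers lie within $N$ periods of each other. If $kh\ge2\lambda^{-1/2}$, an outlier has occurred in the preceding time span $\lambda^{-1/2}$ with probability $1-e^{-\sqrt\lambda}+o(1)$. As $|m_{k+1}^0-m_k|\le Ch$, Lemma \ref{lem.outlier} bounds the upper limit of the sum in \eqref{eq.top} by $T\delta+C\lambda^{-1/2}$. Letting $\delta\to0$ and $\lambda\to\infty$ sufficiently slowly with $n$, we obtain \eqref{eq.top} with vanishing cost and displacement.

b) Let $\zeta_k=\pm s$ with independent fair signs and a small $s>0$. This defines martingale couplings with total cost $T\ph(c(s^2/2))$. It suffices to prove \eqref{eq.top} for each fixed $s$. Indeed, $X^h$ then converges in law to $x_0+\sqrt{\uv+s^2}\,W$, and we let $s\downarrow0$.

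For $f(v)=v$ and $u\le1$, the derivative \eqref{eq.mlr} is at least $\Var(\pi)/C$, since the density of $\pi^{\sqrt u}$ with respect to $\pi$ is bounded below. For $Y\sim N(0,v)$, the difference $\P((Y+s)^2>u)-\P(Y^2>u)$ is positive and continuous in $(u,v)\in(0,\infty)\times E$. Integration in $u$ gives
\[
\E[m_k|\Fc_{k-1}]\ge m_k^0+\Var(\pi_k^0)/C_s
\]
with a constant $C_s$ depending on $s$. As $m_k$ is bounded, summation yields
\begin{equation}\label{eq.sumvar}
\sum_k\E[\Var(\pi_k^0)]\le C_s.
\end{equation}

Fix $l\in\N$, and consider the event $\{\max_j|Z_j|\le h^{-1/8}\}$, whose probability tends to one. For $k\ge l$, the measure $\pi_k^0$ is the law of $V_{lh}$ when $V$ starts from $\pi_{k-l}$ and its law is reweighted by $\prod_{i=1}^{l-1}q_{V_{ih}}(Z_{k-l+i})$. Up to a function of $V_0$, the logarithm of this weight is $O(lh^{-1/4}\max_{i<l}|V_{ih}-V_0|)$. By \eqref{eq.kernel}, after reweighting and given $V_0$, the increment $V_{lh}-V_0$ has variance $lh(a(V_0)+o(1))$ and first absolute moment $o(1)$, uniformly. Consequently,
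\[
\Var(\pi_k^0)\ge lh\Big(\int a\,\d\pi_k^0-o(1)\Big).
\]
Since $l$ is arbitrary, \eqref{eq.sumvar} implies $h\sum_k\E[\int a\,\d\pi_k^0]\to0$. By (N), the average mass of every compact subset of $(\lv,\uv)$ therefore tends to zero. Lemma \ref{lem.outlier} a) controls the mass near $\lv$, and \eqref{eq.top} follows.
\end{proof}

\appendix
\section{Auxiliary results}

The first lemma describes the response of a concentrated measure to an exponential tilt.

\begin{lemma}\label{lem.tilt}
Let $\pi\in\Pc(E)$ be $R$-concentrated at $A$. Then $\int|v-A|^j\,\pi(\d v)\le C_j(\ep R)^j$ for all $j\in\N$. If $\psi$ is smooth with $|\nabla\psi|+|\nabla^2\psi|\le\tau/\ep$ on $E$, and $\tilde\pi\in\Pc(E)$ is proportional to $e^\psi\pi$, then
\begin{align*}
\big|m(\tilde\pi)-m(\pi)-\ep^2S(\pi)\nabla\psi(m(\pi))\big|&\le C\ep\tau(\ep+\tau)(R+\tau)^3,\\
|S(\tilde\pi)-S(\pi)|&\le C\tau(R+\tau)^3.
\end{align*}
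\end{lemma}

\begin{proof}
Let $w:=(v-A)/\ep$. After subtracting a constant, $|\psi|\le\tau|w|$ on $E$. For $t\in[0,1]$, let $\pi_t\in\Pc(E)$ be proportional to $e^{t\psi}\pi$. By Jensen's inequality, $\int|w|\,\d\pi\le CR$ and $\int e^{t\psi}\,\d\pi\ge e^{-C\tau R}$. Since $\tau|w|\le\gamma|w|^2/8+C\tau^2$, we obtain $\int e^{\gamma|w|^2/8}\,\d\pi_t\le e^{C(R+\tau)^2}$ and hence $\int|w|^j\,\d\pi_t\le C_j(R+\tau)^j$. The case $\tau=0$ is the first claim.

The derivative of $m(\pi_t)$ at $t=0$ is
\[
\Cov_\pi(v,\psi)=\ep^2S(\pi)\nabla\psi(m(\pi))+O(\ep^2\tau R^3).
\]
The second derivative of $m(\pi_t)$ and the first derivative of $\ep^2S(\pi_t)$ are the joint third central moments of $(v,\psi,\psi)$ and $(v,v,\psi)$ under $\pi_t$. They are bounded by $C\ep\tau^2(R+\tau)^3$ and $C\ep^2\tau(R+\tau)^3$, respectively.
\end{proof}

The second lemma shows that a filter which remains concentrated over a long window cannot be much narrower than the stationary Kalman filter.

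\begin{lemma}\label{lem.kalman}
Let $L,M\ge1$, $N:=\lfloor L\ep^{-2}\rfloor$, $v_*\in E$, $\pi_0\in\Pc(E)$, and $\pi_j:=(\pi_{j-1}K_h)^{z_j}$ with $z_1,\dots,z_N\in\R^d$. Assume that, for $0\le j\le N$,
\[
\int\exp\Big(\frac{|v-v_*|^2}{M\ep^2}\Big)\,\pi_j(\d v)\le M,\qquad\ep\,\Big|\sum_{i=1}^j(z_iz_i^\top-v_*)\Big|\le M.
\]
Then $\Ic_{v_*}^{1/2}S(\pi_N)\Ic_{v_*}^{1/2}\ge\Omega_{v_*}-\id/L$ for all $\ep\le\ep_0(L,M)$.
\end{lemma}

\begin{proof}
Constants may depend on $L$ and $M$. Write $\Ic:=\Ic_{v_*}$, $\Omega:=\Omega_{v_*}$, and
\[
w=w(v):=\frac1{2\ep}\Ic^{-1/2}(v_*^{-1}-v^{-1}),\qquad\zeta_j:=\ep\,\Ic^{1/2}(z_jz_j^\top-v_*).
\]
Then $\ep w=\Ic^{1/2}(v-v_*)+O(|v-v_*|^2)$, and $\ep|w|$ is comparable to $|v-v_*|$ and thus bounded. The difference $\langle\zeta_j,w\rangle-\log(q_v(z_j)/q_{v_*}(z_j))$ is the relative entropy of $q_{v_*}$ with respect to $q_v$. Hence
\begin{equation}\label{eq.lan}
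\frac{q_v(z_j)}{q_{v_*}(z_j)}=\exp\Big(\langle\zeta_j,w\rangle-\frac{\ep^2}2|w|^2+O(\ep^3|w|^3)\Big).
\end{equation}
For $V'\sim K_h(v,\cdot)$, write $w(V')=w+\ep\Xi'$. By \eqref{eq.kernel}, $\Xi'$ is uniformly sub-Gaussian with $\E[\Xi']=O(\ep^2)$ and $\E[\Xi'\otimes\Xi']=\Omega^2+O(\ep(1+|w|))$.

Let $\lambda\in\sym$ with $|\lambda|\le1$. Starting from $P_N:=0$ and $\lambda_N:=\lambda$, define backwards
\[
P_{j-1}:=P_j+\ep^2(\id-\Omega^2P_j^2),\qquad\lambda_{j-1}:=(\id-\ep^2\Omega^2P_j)(\lambda_j+\zeta_j).
\]
The $P_j$ are bounded nonnegative functions of $\Omega$. With $t:=\ep^2(N-j)$, the error bound for the Euler scheme gives $\Omega P_j=\tanh(t\Omega)+O(\ep^2)$. Consequently, $\lambda_j$ is affine in $\lambda$ with linear part $\cosh(t\Omega)^{-1}+O(\ep^2)$. Moreover,
\[
\lambda_j=\lambda+\sum_{i>j}\zeta_i-\ep^2\sum_{i>j}\Omega^2P_i(\lambda_i+\zeta_i).
\]
Since the partial sums of the $\zeta_i$ are bounded, so are the $\lambda_j$, by Gronwall's lemma.

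Put $f_j(v):=\exp(\langle\lambda_j,w\rangle-\frac12\langle P_jw,w\rangle)$ and $u:=\lambda_j+\zeta_j-P_jw$, and note that $\ep|u|$ is bounded. By \eqref{eq.lan} and a second-order Taylor expansion in $\ep\Xi'$,
\begin{align*}
\E\bigg[f_j(V')\frac{q_{V'}(z_j)}{q_{v_*}(z_j)}\bigg]
&=f_j(v)\exp\Big(\langle\zeta_j,w\rangle+\frac{\ep^2}2\big(|\Omega u|^2-|w|^2-\tr(\Omega^2P_j)\big)\Big)(1+r_j(v))\\
&=f_{j-1}(v)\exp\Big(\frac{\ep^2}2\big(|\Omega(\lambda_j+\zeta_j)|^2-\tr(\Omega^2P_j)\big)\Big)(1+r_j(v)),
\end{align*}
where $|r_j|\le C\ep^3(1+|w|)^3$. The first assumption gives $\int f_{j-1}|r_j|\,\d\pi_{j-1}\le C\ep^3$ and, by Jensen's inequality, $\int f_{j-1}\,\d\pi_{j-1}\ge1/C$. We integrate against $\pi_{j-1}$, take logarithms, and sum over $j$. Up to an additive constant that does not depend on $\lambda$,
\[
\log\int e^{\langle\lambda,w\rangle}\,\d\pi_N=\frac{\ep^2}2\sum_{j=1}^N|\Omega(\lambda_j+\zeta_j)|^2+\log\int f_0\,\d\pi_0+O(\ep).
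\]
The second term on the right is convex in $\lambda$. The first one is quadratic with Hessian
\[
\int_0^L\Omega^2\cosh(t\Omega)^{-2}\,\d t+O(\ep^2)=\Omega\tanh(L\Omega)+O(\ep^2).
\]
The left-hand side has bounded third derivatives for $|\lambda|\le1$. Taking second differences with step size $\ep^{1/3}$ at $\lambda=0$, we find
\[
\Cov_{\pi_N}(w)\ge\Omega\tanh(L\Omega)-C\ep^{1/3}\id.
\]
The claim follows, since $\Cov_{\pi_N}(w)=\Ic^{1/2}S(\pi_N)\Ic^{1/2}+O(\ep)$ and $x-x\tanh(Lx)\le2xe^{-2Lx}\le1/(2L)$ for all $x\ge0$.
\end{proof}

\end{document}
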